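\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Cumulants of Higher Order Vector Models\\ without Decay of the Covariance:\\
Borel-Le Roy Summability and\\ a Fuss-Catalan Threshold at Large $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$-component Gaussian fields on a finite set, perturbed by a local interaction $\lambda|\phi_x|^{2p}$ of any even order. We assume only that the covariance has operator norm at most one. For small coupling and small sources we prove that the free energy and all cumulants are analytic in sectors of half-opening arbitrarily close to $(p+1)\pi/2$ and are Borel-Le Roy summable, uniformly in $N$, in the volume and in the covariance. This covers the massless $|\nabla\varphi|^{2p}$ model, uniformly over all finite graphs. The proof uses an intermediate field with a positive measure.

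For $p\ge3$ the restriction on the coupling cannot be removed, although the action is convex. Let $N\to\infty$ at fixed covariance, and then let the covariance range over those whose tadpole has norm at most one. We prove that the zeros of the partition function accumulate on the positive axis exactly at $\lambda\ge(p-1)^{p-1}/(p-2)^p$.
\end{abstract}

\noindent\textbf{keywords} Cumulants; Constructive Field Theory; Borel-Le Roy Summability; Yang-Lee Zeros

\section{Introduction}

Constructive field theory seeks to recover connected functions from their divergent perturbation series, with bounds that survive when the number of degrees of freedom grows. For quartic interactions the loop vertex expansion (LVE) \cite{Riv07} does this with an intermediate field and a sum over trees, estimated through operator norms. It applies to matrix models, to their cumulants \cite{GuKra} and to ordinary fields with cutoffs \cite{MR}. Its variational versions aim at arbitrarily large coupling \cite{Saz,Riv26}.

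For interactions of order $2p>4$ the loop vertex representation (LVR) \cite{Riv18,KRS} replaces the intermediate field by a change of variables built on the Fuss-Catalan function. Our starting point is \cite{Riv23}, which adds sources to the LVR and studies the Borel-Le Roy summability of cumulants of bounded order, uniformly in the size of the matrix and in small sources.

\medskip
In these works on the LVR the covariance is a multiple of the identity, and the change of variables relies on this. The intermediate field representations of higher order in \cite{LR} are oscillating and do not give uniform domains. For a general covariance $C$ one has the single scale cluster expansion \cite{GJ}, which needs summable decay of $C_{xy}$. Massless gradient interactions on $\mathbb Z^d$, for which this fails, have been treated by renormalization group methods that use the geometry of the lattice \cite{GK,MS,BY}. Conditions on the spectrum alone are known to imply real-variable estimates such as logarithmic Sobolev inequalities \cite{BB}.

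\medskip
Two questions therefore arise for higher order interactions. Is there a domain of analyticity which depends \emph{only on the size of the covariance}? If so, how far along the positive axis can it go? We study both for vector fields.

Theorem \ref{th1} answers the first question positively, for every $p$ and uniformly in the number $N$ of components. The only assumption on $C$ is $\|C\|\le1$. The proof has no cluster expansion and no multiscale analysis. We show that, at weak coupling, an interaction of any order has an intermediate field distributed according to a \emph{probability} measure, even when the coupling is complex.

Theorem \ref{th2} answers the second question at large $N$, when the size of $C$ is measured by its tadpole. The domain stops at
\begin{equation}\label{lc}
\lambda_c=\frac{(p-1)^{p-1}}{(p-2)^p},
\end{equation}
where the iteration of the Fuss-Catalan equation becomes unstable. Zeros also accumulate on the positive axis for each fixed $N$, for instance in scalar $\phi^6$ models. Thus uniform convexity does not imply uniform analyticity. For $p\ge3$ no expansion can give analyticity at all positive couplings uniformly in the covariance.

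\medskip
Several ideas come from elsewhere. Complex weights have been represented by probability measures on a complexified space in \cite{SW,Wei}, and a complex heat bath was proposed as a numerical method in \cite{Sal}. Here we construct such a heat bath on a half-plane, prove that it converges, and deduce that the partition function does not vanish. The positivity argument is in the spirit of P\'olya's criterion for characteristic functions. The number \eqref{lc} is the uniqueness threshold of the hard-core gas on the $p$-regular tree \cite{Weitz}, and our use of Montel's theorem to produce zeros follows the treatment of that gas in \cite{PR}. The order four is also the borderline for contraction in the related Lewis weight iteration \cite{CP}.

\section{The model}

The integer $p\ge2$ is fixed, and we put $q=p-1$ and $\alpha=N/2$. Let $\Lambda$ be a finite set and $C$ a real positive semi-definite matrix indexed by $\Lambda$. Sites with $C_{xx}=0$ play no role, so we assume that there are none. The norm of a matrix is its operator norm on $\ell^2$. A dot denotes the bilinear scalar product. Real parts of complex symmetric matrices are taken entrywise, and inequalities between real symmetric matrices are those of quadratic forms.

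\begin{definition}
Let $d\mu_C$ be the centered Gaussian measure on fields $\phi_x\in\R^N$, $x\in\Lambda$, with covariance $N^{-1}C_{xy}\delta_{ab}$. For $\Re\lambda\ge0$ and sources $J_x\in\mathbb C^N$ we set
\begin{equation}
Z(\lambda,N,C,J)=\int d\mu_C(\phi)\,\exp\Big\{-\frac{N\lambda}{2p}\sum_x|\phi_x|^{2p}+N\sum_xJ_x\cdot\phi_x\Big\},
\end{equation}
and $Z(\lambda,N,C)=Z(\lambda,N,C,0)$. The free energy and its source dependent part are
\begin{equation}
\cF(\lambda)=-\frac{\log Z(\lambda,N,C)}{N|\Lambda|},\qquad
\cW(\lambda,J)=\frac1N\log\frac{Z(\lambda,N,C,J)}{Z(\lambda,N,C)},
\end{equation}
with logarithms continued from $\lambda=0$, $J=0$. We measure sources by $\|J\|_C^2=\sum_{x,y}C_{xy}\,\bar J_x\cdot J_y$.
\end{definition}

For one site and even $N$ this is, up to normalization, the rectangular complex matrix model of \cite{KRS} with a single row.

\begin{definition}
The rescaled cumulant of order $2\cK$ is
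\begin{equation}
\mathfrak K^{\cK}(\lambda,J)=\partial_s^{2\cK}\,\cW(\lambda,sJ)\big|_{s=0}.
\end{equation}
It is $N^{2\cK-1}$ times the usual cumulant of $\sum_xJ_x\cdot\phi_x$.
\end{definition}

Odd cumulants vanish, and mixed ones follow by polarization.

\begin{definition}
The \emph{tadpole norm} of $C$ is
\begin{equation}
\kappa(C)=\big\|C^{1/2}\operatorname{diag}(C_{xx}^{\,q})\,C^{1/2}\big\|\le\|C\|^p.
\end{equation}
\end{definition}

Thus $\lambda\kappa(C)$ is the size of the first order self-energy at $N=\infty$, relative to the free action. For $s>0$,
\begin{equation}\label{scaling}
Z(\lambda,N,sC)=Z(s^p\lambda,N,C),\qquad\kappa(sC)=s^p\kappa(C).
\end{equation}

The Fuss-Catalan function $T_p$ is the solution of $T_p=1+zT_p^p$ with $T_p(0)=1$. For $\lambda>0$ the number $T=T_p(-\lambda)$ lies in $(0,1)$, and $1/T$ is the positive fixed point of
\begin{equation}\label{FCmap}
a\mapsto1+\lambda a^{-q}.
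\end{equation}
The derivative of this map at $1/T$ is $-q(1-T)$. Since $\lambda=(1-T)/T^p$, the fixed point is repelling exactly when $p\ge3$ and $\lambda>\lambda_c$.

\section{The intermediate field}\label{sec:if}

Let $v_x$ be the columns of $C^{1/2}$. We write $\phi_x^a=v_x\cdot\psi^a$, where $\psi^1,\dots,\psi^N\in\R^\Lambda$, and we put
\[
\rho_x=|\phi_x|^2,\qquad j^a=\sum_xJ_x^av_x,\qquad U(u)=\sum_xu_x\,v_xv_x^T.
\]
Then $\|j\|^2:=\sum_a|j^a|^2=\|J\|_C^2$ and $\sum_xv_xv_x^T=C$. The index $a$ is summed in expressions such as $j\cdot\psi$. For a complex symmetric $A$ with $\Re A>0$, and $\Re\lambda\ge0$, define
\begin{equation}\label{cZ}
\cZ(A,\lambda,j)=\int d\psi\,\exp\Big\{-\alpha\,\psi\cdot A\psi-\frac{\alpha\lambda}p\sum_x\rho_x^p+2\alpha\,j\cdot\psi\Big\},
\end{equation}
with $d\psi$ normalized by $\cZ(1,0,0)=1$. Rescaling $\psi$ gives, for $\tau>0$,
\begin{equation}\label{rot}
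Z(\lambda,N,C,J)=\tau^{\alpha|\Lambda|}\,\cZ(\tau,\tau^p\lambda,\tau^{1/2}j).
\end{equation}
The right side is holomorphic for $|\arg\tau|<\pi/2$ and $|\arg\lambda+p\arg\tau|<\pi/2$. It does not depend on $|\tau|$, hence not on $\tau$. So \eqref{rot} continues $Z$ to the sector $|\arg\lambda|<(p+1)\pi/2$ of the Riemann surface of the logarithm. The difficulty is to exclude zeros.

\medskip
In the rest of this section $\|C\|\le1$, $\Re A\ge1$ and $\Re\lambda>0$. The function $e^{-\alpha\lambda|\rho|^p/p}$ has two integrable derivatives on $\R$. By Fourier inversion there is a finite complex measure $\nu$ on $i\R$ such that
\begin{equation}\label{nu}
\int e^{-\alpha u\rho}\,\nu(du)=e^{-\alpha\lambda\rho^p/p}\qquad(\rho\ge0).
\end{equation}
Let $\Omega=\{u\in\mathbb C^\Lambda:\Re u_x>-\frac12\ \text{for all }x\}$, and let $\cA$ be the space of bounded holomorphic functions on $\Omega$. On $\Omega$ we have $\Re(A+U(u))\ge\frac12$. Hence the resolvent $G(u)=(A+U(u))^{-1}$ has norm at most $2$, and
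\begin{equation}\label{F}
F(u)=\det(A+U(u))^{-\alpha}\,e^{\alpha\,j\cdot G(u)j}
\end{equation}
belongs to $\cA$ and has no zero. Its logarithm is the usual loop vertex together with the source term. Inserting \eqref{nu} in \eqref{cZ} and integrating over $\psi$ gives
\begin{equation}\label{omega}
\cZ(A,\lambda,j)=\omega(1),\qquad\text{where}\quad\omega(f):=\int f(u)F(u)\prod_x\nu(du_x).
\end{equation}

We shall need the dependence of $F$ on one variable $u_x$. Let $R$ be the resolvent at $u_x=0$, and put
\[
b=v_x\cdot Rv_x,\qquad\xi=b^{-1}\sum_a(Rv_x\cdot j^a)^2.
\]
We have $\Re b\ge\frac12|Rv_x|^2>0$ and $|b|\le|Rv_x|$. Therefore
\begin{equation}\label{cavity}
\Re(1/b)\ge\tfrac12,\qquad|\xi|\le2\|j\|^2.
\end{equation}
By the formulas for a rank one perturbation, $F(u)=w_{b,\xi}(u_x)$ up to a nonzero factor independent of $u_x$, where
\begin{equation}\label{w}
w_{b,\xi}(u)=(1+bu)^{-\alpha}\exp\frac{\alpha\xi}{1+bu}.
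\end{equation}
The other sites enter only through the two numbers $b$ and $\xi$.

\section{Results}

For $0<\epsilon<\pi$ and $\eta>0$, consider the pacman domain
\[
P(\epsilon,\eta)=\Big\{0<|\lambda|<\eta,\ |\arg\lambda|<\frac{(p+1)\pi}2-\epsilon\Big\}
\]
on the Riemann surface of the logarithm. We write $\mathcal R_nf$ for the difference between $f$ and its perturbation series up to order $\lambda^n$ included.

\begin{theorem}[Uniform Borel-Le Roy summability]\label{th1}
Let $p\ge2$ and $0<\epsilon<\pi$. There are $\eta,\sigma>0$, depending only on $p$ and $\epsilon$, with the following property. For every $N\ge1$, every $\Lambda$ and every $C$ with $\|C\|\le1$, the function $Z(\lambda,N,C,J)$ has no zero for $\lambda\in P(\epsilon,\eta)$ and $\|J\|_C<\eta$. On this domain $\cF$ and $\cW$ are analytic, $|\cF|\le\sigma|\lambda|$, $|\cW|\le\sigma\|J\|_C^2$, and for all $n\ge0$
\begin{equation}\label{rem}
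|\mathcal R_n\cF|\le\sigma^{n+1}(qn)!\,|\lambda|^{n+1},\qquad
|\mathcal R_n\cW|\le\sigma^{n+1}(qn)!\,|\lambda|^{n+1}\,\|J\|_C^2.
\end{equation}
For every $\cK\ge1$ and every $J$, the cumulant $\mathfrak K^{\cK}$ obeys the same two bounds as $\cW$, with $\|J\|_C^2$ replaced by $(2\cK)!\,\eta^{2-2\cK}\|J\|_C^{2\cK}$. All these functions are the Borel-Le Roy sums of order $q$ of their perturbation series.
\end{theorem}

\begin{corollary}[Massless models]\label{cor}
On a finite connected graph, consider fields $\varphi$ with values in $\R^N$, taken modulo constants, with action
\[
\frac N2\sum_{e}\Big(|\nabla_e\varphi|^2+\frac\lambda p|\nabla_e\varphi|^{2p}\Big).
\]
The conclusions of Theorem \ref{th1} hold for the free energy per edge and the cumulants of $\nabla\varphi$, with constants independent of $N$ and of the graph.
\end{corollary}

Indeed, here $\Lambda$ is the set of edges and $C$ is the orthogonal projection on gradients. On $\mathbb Z^d$, $d\ge2$, this covariance decays like $|x-y|^{-d}$ and is not summable.

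\begin{theorem}[The Fuss-Catalan threshold]\label{th2}
Let $p\ge3$, let $\lambda_c$ be given by \eqref{lc}, and let $\lambda_0>0$. All discs below are centered at $\lambda_0$ and lie in $\Re\lambda>0$.
\begin{itemize}
\item[(a)] If $\lambda_0<\lambda_c$, there is a disc $D$, depending only on $p$ and $\lambda_0$, with the following property. For every $C$ with $\kappa(C)\le1$ there is $N_0(C)$ such that $Z(\cdot,N,C)$ has no zero in $D$ for $N\ge N_0(C)$.
\item[(b)] If $\lambda_0\ge\lambda_c$, then for every disc $D$ there is a covariance $C$ with $\kappa(C)\le1$ such that $Z(\cdot,N,C)$ has a zero in $D$ for all large $N$.
\item[(c)] Fix $N\ge1$ and put $c_N=\prod_{i=1}^q(1+2i/N)$. Every $\lambda_0\ge\lambda_c/c_N$ is a limit of zeros of functions $Z(\cdot,N,C)$ with $\kappa(C)\le1$. Every sufficiently large $\lambda_0$ is a limit of zeros of such functions with $\|C\|\le1$.
\end{itemize}
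\end{theorem}

For the sextic interaction $\lambda_c=4$.

\section{Proof of Theorem \ref{th1}}

\subsection{Strategy}

The proof has three parts.
\begin{itemize}
\item The conditional law of one intermediate field is a complex measure on $i\R$. On holomorphic test functions it agrees with a probability measure on the line $\Re u=-\frac14$.
\item Resampling the sites in turn is therefore a Markov chain. It preserves $\omega$ and forgets its initial state, which forces $\omega(1)\ne0$.
\item The remainder is bounded by trading derivatives in $\lambda$ for derivatives in local masses.
\end{itemize}
In this section $0<\delta<\pi/2$, and $K$ denotes constants depending only on $p$ and $\delta$.

\subsection{Proof of the part concerning one site}

Let $k_0(y)=\frac1{4\pi}(\frac1{16}+y^2)^{-1}$ be the Cauchy density of width $\frac14$.

\begin{lemma}\label{onesite}
There is $\eta_0\in(0,1)$, depending only on $p$ and $\delta$, with the following property. Suppose that
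\[
\alpha\ge\tfrac12,\quad0<|\lambda|\le\eta_0,\quad|\arg\lambda|\le\tfrac\pi2-\delta,\quad\Re(1/b)\ge\tfrac12,\quad|\xi|\le\eta_0.
\]
Then $\int w_{b,\xi}\,d\nu\ne0$. Moreover there is a probability density $k_{b,\xi}\ge\frac12k_0$, depending continuously on $(b,\xi)$, such that
\begin{equation}\label{balayage}
\frac{\int f\,w_{b,\xi}\,d\nu}{\int w_{b,\xi}\,d\nu}=\int_\R f\big(-\tfrac14+iy\big)\,k_{b,\xi}(y)\,dy
\end{equation}
for every bounded holomorphic $f$ on $\Re u>-\frac12$.
\end{lemma}

\begin{proof}
\emph{Step 1: a radial integral.} Let
\[
H(z)=\sum_{n\ge0}\frac{\Gamma(\alpha)\,(\alpha^2z)^n}{n!\,\Gamma(\alpha+n)}=\prod_{n\ge1}(1+h_nz).
\]
Here $h_n=4\alpha^2/x_n^2$, where the $x_n$ are the positive zeros of the Bessel function of order $\alpha-1$ \cite[Ch.~XV]{Wat}. Comparing linear terms gives $\sum h_n=\alpha$. For $\alpha\ge2$ one has $x_1>\alpha-1$ \cite[\S15.3]{Wat}. So $h_n\le16$ for all $\alpha\ge\frac12$, and
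\begin{equation}\label{H}
|H(z)|\le e^{\alpha|z|}\ \text{ on }\mathbb C,\qquad|\log H(z)|\le2\alpha|z|\ \text{ for }|z|\le\tfrac1{32}.
\end{equation}
Expanding the exponential in \eqref{w} and using Euler's integral, we find for $u\in i\R$
\[
w_{b,\xi}(u)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\int_{b^{-1}\R_+}s^{\alpha-1}e^{-\alpha s}H(\xi s)\,e^{-\alpha ubs}\,ds.
\]
The integral converges absolutely because $H$ has order $\frac12$. By \eqref{nu}, for $t\ge0$ the integral $\int e^{-tu}w_{b,\xi}\,d\nu$ equals $\alpha^\alpha I(t)/\Gamma(\alpha)$, with
\begin{equation}\label{I}
I(t)=\int_{b^{-1}\R_+}s^{\alpha-1}e^{-\alpha s}H(\xi s)\exp\Big\{-\frac{\alpha\lambda}p\Big(bs+\frac t\alpha\Big)^p\Big\}\,ds.
\end{equation}

\emph{Step 2: the contour.} Put $\gamma=\delta/(2p)$. Since $|\arg b|<\pi/2$, there is an angle $\vartheta$ with $|\vartheta|\le\pi/2-\gamma$ and $|\vartheta+\arg b|\le\gamma$. Let $s_0\ge2$ be a large number, fixed in Step 3 in terms of $\gamma$ only. The number $\eta_0$ is chosen after $s_0$.

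On $|s|\le3s_0$ the integrand of $I(0)$ is $e^{\alpha\chi(s)}/s$, where
\[
\chi(s)=\log s-s+E(s),\qquad E(s)=\alpha^{-1}\log H(\xi s)-\lambda(bs)^p/p.
\]
By \eqref{H} and $|b|\le2$, the function $E$ is holomorphic and $O(\eta_0)$ there. By Rouch\'e's theorem $\chi$ has a critical point $s_*=1+O(\eta_0)$. For $\xi=0$ it is $T_p(-\lambda b^p)$. We may assume $|\arg s_*|\le\gamma/2$. We move the contour of \eqref{I} to
\[
s=s_*z,\qquad z\in[0,s_0]\cup\big(s_0+e^{i\vartheta}\R_+\big).
\]
In the sector $|\arg\zeta|\le3\gamma/2$ we have $\Re(\lambda\zeta^n)\ge\sin(\delta/4)|\lambda||\zeta|^n$ for $n\le p$. This justifies the deformation at infinity. On the new contour, $bs+t/\alpha$ stays within a distance $K$ of that sector. Hence
\begin{equation}\label{stab}
\Re\big[\lambda(bs+t/\alpha)^n\big]\ge-K\eta_0\qquad(n=p-1,\,p;\ t\ge0).
\end{equation}

\emph{Step 3: absence of cancellations.} Let $\ell(z)=z-1-\log z$ and
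\[
m_\alpha=\int_0^\infty e^{-\alpha\ell(z)}\frac{dz}z=e^\alpha\alpha^{-\alpha}\Gamma(\alpha).
\]
For $\alpha\ge\frac14$, the product $m_\alpha\sqrt\alpha$ lies between two positive constants. The function $r(z)=\chi(s_*z)-\chi(s_*)+\ell(z)$ is holomorphic and $O(\eta_0)$ on $|z|\le2s_0$, and it has a double zero at $z=1$. So $|r|\le K\eta_0\ell$ on $(0,s_0]$, and
\[
\int_0^{s_0}e^{-\alpha\ell}\,|e^{\alpha r}-1|\,\frac{dz}z\le K\eta_0m_{\alpha/2}\le K\eta_0m_\alpha.
\]
On the half-line $z=s_0+e^{i\vartheta}y$ we have $\Re z\ge|z|\sin\gamma$ and $|z|\ge\max(s_0,y)$. By \eqref{H} and \eqref{stab}, the integrand of $e^{-\alpha\chi(s_*)}I(0)$ in the variable $z$ has modulus at most
\[
\exp\alpha\big\{1+\log|z|-\Re z+K\eta_0|z|\big\}\le e^{-\alpha|z|(\sin\gamma)/2}\le e^{-\alpha(s_0+y)(\sin\gamma)/4},
\]
if $s_0$ is large and then $\eta_0$ is small. The last expression also bounds $e^{-\alpha\ell(s_0+y)}$. We fix $s_0$ so large that its integral over $y\ge0$ is at most $m_\alpha/4$ for all $\alpha\ge\frac12$. Then
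\[
|e^{-\alpha\chi(s_*)}I(0)|\ge\big(\tfrac12-K\eta_0\big)m_\alpha\ge\tfrac14m_\alpha.
\]
In particular $I(0)\ne0$. Let $\mu$ be the complex measure on the contour given by the integrand of $I(0)$ divided by $I(0)$. The same bounds show that
\begin{equation}\label{tv}
\int(1+|s|)^{2p}\,|\mu|(ds)\le K.
\end{equation}

\emph{Step 4: positivity.} Put $Y(t)=I(t)/I(0)=\int e^{-\Delta(s,t)}\mu(ds)$, where $\Delta(s,0)=0$ and $\partial_t\Delta=\lambda(bs+t/\alpha)^{p-1}$. By \eqref{stab}, $|e^{-\Delta}|\le e^{K\eta_0t}$. With \eqref{tv} and $\alpha\ge\frac12$ this gives
\[
|Y'(t)|+|Y''(t)|\le K\eta_0(1+t)^{2p}e^{K\eta_0t}.
\]
For $\zeta=\frac14-iy$ define $k_{b,\xi}(y)=\pi^{-1}\Re\int_0^\infty e^{-\zeta t}Y(t)\,dt$. Two integrations by parts give
\[
\int_0^\infty e^{-\zeta t}Y\,dt=\frac1\zeta+\frac1{\zeta^2}\Big(Y'(0)+\int_0^\infty e^{-\zeta t}Y''\,dt\Big).
\]
Since $\pi^{-1}\Re(1/\zeta)=(4\pi|\zeta|^2)^{-1}=k_0(y)$, we get $|k_{b,\xi}-k_0|\le K\eta_0k_0\le\frac12k_0$.

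The function $k_{b,\xi}$ is the Fourier transform of the Hermitian extension of $e^{-t/4}Y(t)$ to $\R$. This extension is continuous because $Y(0)=1$. Fourier inversion proves \eqref{balayage} for $f=e^{-tu}$, $t\ge0$. The case $t=0$ shows that $k_{b,\xi}$ has mass one.

For general $f$, let $f_n(u)=f(u)(1+(u+1)/n)^{-2}$. Laplace inversion on $\Re u=-\frac13$ gives $f_n(u)=\int_0^\infty e^{-tu}\hat f_n(t)\,dt$ with $\hat f_n=O(e^{-t/3})$. So \eqref{balayage} holds for $f_n$ by Fubini's theorem, and for $f$ by dominated convergence.
\end{proof}

\subsection{Proof of the part concerning the zeros}

\begin{proposition}[Positive intermediate field]\label{pos}
Let $\|C\|\le1$, $\Re A\ge1$, $0<|\lambda|\le\eta_0$, $|\arg\lambda|\le\pi/2-\delta$ and $2\|j\|^2\le\eta_0$. Then $\cZ(A,\lambda,j)\ne0$, and there is a probability measure $\Pi$ on $(-\frac14+i\R)^\Lambda$ such that
\begin{equation}\label{rep}
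\omega(f)=\cZ(A,\lambda,j)\int f\,d\Pi\qquad(f\in\cA).
\end{equation}
\end{proposition}

\begin{proof}
Let $u^{x,v}$ be the configuration $u$ with $u_x$ replaced by $v$. Define
\[
P_xf(u)=\frac{\int f(u^{x,v})F(u^{x,v})\,\nu(dv)}{\int F(u^{x,v})\,\nu(dv)}.
\]
By \eqref{cavity} and Lemma \ref{onesite} the denominator has no zero on $\Omega$, so $P_xf$ is holomorphic. The lemma also gives
\begin{equation}\label{markov}
P_xf(u)=\int f\big(u^{x,-1/4+iy}\big)\,k_{b,\xi}(y)\,dy,
\end{equation}
with $b$ and $\xi$ as in Section \ref{sec:if}. Hence $P_x$ maps $\cA$ to itself. Integrating first over $u_x$ in \eqref{omega} shows that $\omega(P_xf)=\omega(f)$.

Let $P$ be the product of all the $P_x$ in a fixed order. By \eqref{markov}, $P$ is given by a Markov kernel from $\Omega$ to $(-\frac14+i\R)^\Lambda$. From any starting point this kernel dominates $2^{-|\Lambda|}\prod_xk_0(y_x)\,dy_x$. By Doeblin's theorem it has an invariant probability $\Pi$, and $P^nf\to\int f\,d\Pi$ uniformly on $\Omega$. The rate depends on the volume, but it is not used. Since $\omega$ is a finite measure,
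\[
\omega(f)=\lim_n\omega(P^nf)=\omega(1)\int f\,d\Pi,
\]
which is \eqref{rep}.

It remains to find one $f\in\cA$ with $\omega(f)\ne0$. Take $f=F^{-1}\prod_x(1+u_x)^{-\alpha}$. It is bounded because $G$ is bounded and $\det(A+U(u))$ is affine in each $u_x$. Then $\omega(f)=(\int w_{1,0}\,d\nu)^{|\Lambda|}$, which is not zero by Lemma \ref{onesite}.
\end{proof}

Now take $\delta=\epsilon/(p+1)$. For $\lambda\in P(\epsilon,\eta)$ choose, in \eqref{rot},
\[
\tau=\frac2{\sin\delta}\,e^{-i\arg\lambda/(p+1)},\qquad\lambda'=\tau^p\lambda,\qquad j'=\tau^{1/2}j.
\]
Then $\Re\tau\ge2$ and $|\arg\lambda'|<\pi/2-\delta$. We fix $\eta$ so that $|\tau|^p\eta\le\eta_0$ and $2|\tau|\eta^2\le\eta_0$. Proposition \ref{pos} shows that $Z$ has no zero in the domain of Theorem \ref{th1}. This domain is simply connected, so $\cF$ and $\cW$ are analytic on it.

\subsection{Proof of the part concerning the remainder}

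Fix the ray of $\lambda$, hence $\tau$. Introduce complex masses $m_x$ with $|m_x|<1$, and $s\in[0,1]$. Let $\langle\cdot\rangle$ be the normalized expectation defined by $\cZ(\tau+U(m),\lambda',sj')$. Proposition \ref{pos} applies to it, and
\begin{equation}\label{obs}
\partial_\lambda\cF=\frac{\tau^p}{2p|\Lambda|}\sum_x\langle\rho_x^p\rangle\big|_{m=0,\,s=0},\qquad
\cW=\int_0^1\langle j'\cdot\psi\rangle\big|_{m=0}\,ds.
\end{equation}
Let $X$ be one of the observables $\rho_x^i$, $0\le i\le p$, or $j'\cdot\psi/\|j'\|^2$ if $j'\neq0$. We claim that $|\langle X\rangle|\le K$. For the last observable this follows from $\langle j'\cdot\psi\rangle=s\int j'\cdot Gj'\,d\Pi$. For the others,
\[
\langle\rho_x^i\rangle=\int F^{-1}(-\alpha^{-1}\partial_{u_x})^iF\,d\Pi.
\]
The integrand is a fixed polynomial in the bounded quantities $\alpha^{-1}$, $v_x\cdot Gv_x$ and $s^2\sum_a(v_x\cdot Gj'^a)^2$.

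Write $\partial_x=\partial/\partial m_x$. The operator $-\alpha^{-1}\partial_x$ inserts $\rho_x$ in \eqref{cZ}, so Leibniz's rule gives
\begin{equation}\label{pde}
\partial_{\lambda'}\langle X\rangle=\frac1p\sum_{i=1}^p\binom pi(-\alpha)^{1-i}\sum_x\langle\rho_x^{p-i}\rangle\,\partial_x^i\langle X\rangle.
\end{equation}
The sum over $x$ costs no volume factor. Indeed, if $f$ is holomorphic and $|f|\le1$ on the closed polydisc of radius $r$ around $m$, then for $i\ge1$
\begin{equation}\label{riesz}
\sum_x|\partial_x^if(m)|\le2\,i!\,r^{-i}.
\end{equation}
To see this, take phases $c_x$ and $\zeta$, and integrate $f(m+rz)$ over the torus $|z_x|=1$ against the Riesz product $\prod_x(1+\Re(\zeta c_x\bar z_x^{\,i}))$, which is a probability density. The result is a polynomial in $\zeta$, bounded by one on $|\zeta|=1$. Its linear coefficient is $\frac{r^i}{2\,i!}\sum_xc_x\partial_x^if(m)$, and a suitable choice of the $c_x$ proves \eqref{riesz}.

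Let $d(m)=1-\max_x|m_x|$, and let $M_n$ be the supremum of
\[
d(m)^{pn}\,|\partial_{\lambda'}^n\langle X\rangle|/n!
\]
over $m$, $s$, $X$ and the points $\lambda'$ of the ray with $|\lambda'|<\eta_0$. We differentiate \eqref{pde} $n$ times. To the term containing $\partial_{\lambda'}^l\langle X\rangle$ we apply \eqref{riesz} with $r=d(m)/(pl+2)$. On that polydisc $d^{-pl}\le e\,d(m)^{-pl}$. We obtain
\[
(n+1)M_{n+1}\le K\sum_{l=0}^n(l+1)^pM_lM_{n-l}.
\]
Moreover
\[
\sum_{l=0}^n(l+1)^p\,l!^q(n-l)!^q\le(n+1)(n+1)!^q\sum_{l=0}^n\binom{n+1}{l+1}^{-1}\le2(n+1)(n+1)!^q.
\]
By induction $M_n\le K^{n+1}n!^q$.

The expectations are smooth along the ray up to $\lambda=0$, and their Taylor coefficients there are given by perturbation theory. Taylor's formula and \eqref{obs} now give the bounds on $\cF$ and $\cW$, including \eqref{rem}, since $n!^q\le(qn)!$. The bounds on cumulants follow from Cauchy's inequality applied to $s\mapsto\cW(\lambda,sJ)$ and to its remainders. Finally $P(\epsilon,\eta)$ contains a cardioid of the kind required in the Appendix. \qed

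\section{Proof of Theorem \ref{th2}}

\subsection{Strategy}

At large $N$ the model is governed by a gap equation. Below $\lambda_c$ we show that this equation is stable in the supremum norm and that its complex solution dominates the integral. Above $\lambda_c$ we construct covariances for which the model iterates the map \eqref{FCmap}.

For $\lambda>0$ consider, on $[0,\infty)^\Lambda$, the strictly concave function
\begin{equation}\label{Psi}
\Psi(u)=\log\det(1+U(u))-\frac qp\,\lambda^{-1/q}\sum_xu_x^{p/q}.
\end{equation}
It attains its maximum $\Phi(\lambda)$ at a unique point, which is interior. At this point $u_x=\lambda(v_x\cdot Gv_x)^q$, where now $G=(1+U(u))^{-1}$. Put
\[
e_x=\frac{v_x}{|v_x|},\qquad w_x=|v_x|^{2p},\qquad G_{xy}=e_x\cdot Ge_y,\qquad g_x=G_{xx}.
\]
Then $\kappa(C)=\|\sum_xw_xe_xe_x^T\|$, and
\begin{equation}\label{gap}
G^{-1}=1+\lambda\sum_xw_xg_x^q\,e_xe_x^T,\qquad\Phi=\log\det G^{-1}-\frac{q\lambda}p\sum_xw_xg_x^p.
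\end{equation}
Let $\mathbb E_G$ be the normalized Gaussian expectation with weight $e^{-\alpha\psi\cdot G^{-1}\psi}$, and let $r_x=\rho_x/|v_x|^2$. Moving a quadratic term from the interaction to the Gaussian gives
\begin{equation}\label{factor}
e^{\alpha\Phi}Z(\lambda,N,C)=\mathbb E_G\prod_xe^{-\alpha w_xV_x(r_x)},\qquad
V_x(r)=\frac\lambda p\big(r^p-pg_x^qr+qg_x^p\big).
\end{equation}
Under $\mathbb E_G$ the vector $(r_x)$ is an average of $N$ independent terms. It has mean $(g_x)$ and covariance $G_{xy}^2/\alpha$. Also $V_x\ge0$ on $\R_+$, with a double zero at $g_x$. The central limit theorem therefore gives, for every $C$ and every $\lambda>0$,
\begin{equation}\label{clt}
\lim_{N\to\infty}e^{\alpha\Phi}Z=\det(1+\cM)^{-1/2},\qquad\cM_{xy}=q\lambda\,g_x^{q-1}G_{xy}^2w_y.
\end{equation}

\subsection{Proof of the part concerning $\lambda_0<\lambda_c$}

Assume $\kappa(C)\le1$. The positive constants $K,K_1,c,c_1,\dots$ now depend only on $p$ and $\lambda_0$. We use repeatedly that $\|\sum_xw_xz_xe_xe_x^T\|\le\|z\|_\infty$ for complex $z$.

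\begin{lemma}\label{gaplemma}
On a disc around $\lambda_0$ independent of $C$, the solution of \eqref{gap} continues holomorphically, with $\|G(\lambda)-G(\lambda_0)\|\le K|\lambda-\lambda_0|$. On this disc the spectral radius of $\cM$ is less than one.
\end{lemma}

\begin{proof}
The vector $z_x=g_x^q$ is a fixed point of
\[
\mathcal T(\lambda,z)_x=\Big[e_x\cdot\Big(1+\lambda\sum_yw_yz_ye_ye_y^T\Big)^{-1}e_x\Big]^q,
\]
and the derivative of $\mathcal T$ in $z$ at a fixed point is $-\cM$. Take first $\lambda=\lambda_0$. Then $(1+\lambda_0)^{-1}\le G\le1$ and the entries of $\cM$ are nonnegative. Fix $x$, and put $g=g_x$ and $s=|Ge_x|^2\ge g^2$. From $\kappa(C)\le1$ and from \eqref{gap},
\[
\sum_yw_yG_{xy}^2\le s,\qquad\lambda\sum_yw_yz_yG_{xy}^2=g-s.
\]
With the weights $h_y=1+p\lambda z_y$ this gives
\begin{align*}
\sum_y\cM_{xy}h_y&\le q\lambda g^{q-1}(pg-qs)\le q\lambda g^q(p-qg)\\
&=h_x-1+\lambda g^q\big(p(q-1)-q^2g\big).
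\end{align*}
The function $g^q(p(q-1)-q^2g)$ is maximal on $\R_+$ at $g=(q-1)/q$, where it equals $1/\lambda_c$. Hence
\begin{equation}\label{sharp}
\sum_y\cM_{xy}h_y\le h_x-(1-\lambda_0/\lambda_c).
\end{equation}
Since $1\le h_x\le1+p\lambda_0$, the operator $\cM$ has norm at most $1-c$ for the norm $\max_x|z_x|/h_x$. This norm is uniformly equivalent to $\|z\|_\infty$.

The map $\mathcal T$ is holomorphic and bounded by $2^q$ in a neighbourhood of $(\lambda_0,z(\lambda_0))$ in $\mathbb C\times\ell^\infty$ whose size is independent of $C$. By Cauchy's inequalities its first two derivatives are bounded by $K$ on a smaller neighbourhood. So, for $\lambda$ near $\lambda_0$, the map $\mathcal T(\lambda,\cdot)$ is a uniform contraction of a fixed ball around $z(\lambda_0)$. Its fixed point has the stated properties. For real $\lambda$ it is real and positive, so it corresponds to the maximum of \eqref{Psi}.
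\end{proof}

Let $|\lambda-\lambda_0|<\delta$, where $\delta$ is small and independent of $C$. Then $\Re(\lambda g_x^q)>0$, so $\Re G^{-1}\ge1$, and the identity \eqref{factor} remains true. We have to bound its right side. The next lemma supplies intermediate fields adapted to the saddle point.

\begin{lemma}\label{prongs}
If $\delta$ is small enough, then for each $x$ and each $\beta\ge1$ there are functions $k$ and $\tilde k$ such that, for $r\ge0$,
\[
e^{-\beta V_x(r)}=\int_\R k(y)\,e^{-i\beta y(r-g_x)}\,dy+\int_0^\infty\tilde k(y)\,e^{-\beta yr}\,dy,
\]
with $|k(y)|\le K\sqrt\beta\,e^{-c\beta\min(y^2,|y|)}$ and $\int|\tilde k|\le1$.
\end{lemma}

\begin{proof}
Drop the index $x$. We have $V(z)=(z-g)^2Q(z)$, where
\[
Q(z)=\frac\lambda p\sum_{n=0}^{p-2}(n+1)g^nz^{p-2-n}.
\]
At $\lambda=\lambda_0$ the coefficients of $Q$ lie between two positive constants. Write $z-g=a+ih$ and consider the half-strip $S=\{\Re z\ge-c_0,\ |h|\le c_0\}$. If $c_0$ and $\delta$ are small, then on $S$ we have $|\arg Q|\le\pi/4$, and $|Q|$ is comparable to $(1+|z|)^{p-2}$. Treating separately $|a|\ge8|h|$ and $|a|<8|h|$, we get
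\[
\Re V\ge c_1a^2-K_1h^2\quad\text{on }S.
\]
We decrease $c_0$ so that $2K_1c_0\le1$ and $\Re V\ge c_2$ on the left side of $S$. We then decrease $\delta$ so that $|\Im g|\le c_0/2$.

Apply Cauchy's formula to $e^{-\beta V}$ on $\partial S$ at the point $r$. On the upper, lower and left sides write $(z-r)^{-1}$ respectively as
\[
-i\beta\int_0^\infty e^{i\beta y(z-r)}dy,\qquad i\beta\int_{-\infty}^0e^{i\beta y(z-r)}dy,\qquad-\beta\int_0^\infty e^{\beta y(z-r)}dy.
\]
This gives the representation, with $|\tilde k(y)|\le\pi^{-1}c_0\beta e^{-c_0\beta y}$. For $y>0$, the number $k(y)$ is $\beta/2\pi$ times the integral of $e^{-\beta V(z)+i\beta y(z-g)}$ along the upper side, from left to right.

We lower this side to the height $h=c_0\min(y,1)$. Since $K_1h\le y/2$, the integrand is at most $e^{-\beta c_1a^2-\beta yh/2}$ in modulus on the new horizontal half-line. On the added piece of the left side it is at most $e^{-\beta c_2-\beta yh}$. This proves the bound for $y>0$. The case $y<0$ is the same.
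\end{proof}

Take $N$ so large that $\beta_x=\alpha w_x\ge1$ for all $x$, and insert Lemma \ref{prongs} in \eqref{factor}. We get a sum over the subset $\Lambda'$ of sites at which the first term is chosen. Put
\[
Y=\sum_{x\in\Lambda'}w_xy_xe_xe_x^T,\qquad\tilde Y=\sum_{x\notin\Lambda'}w_xy_xe_xe_x^T\ge0.
\]
The Gaussian integral produces the factor
\begin{equation}\label{gaussfactor}
e^{i\alpha\Tr GY}\,\frac{\det(G^{-1})^\alpha}{\det(G^{-1}+iY+\tilde Y)^\alpha}.
\end{equation}
Removing $\tilde Y$ can only increase its modulus, since $\Re\Tr[(G^{-1}+iY+t\tilde Y)^{-1}\tilde Y]\ge0$ for $t\ge0$. Write
\[
G^{-1}=B(1+iE)B,\qquad B=(\Re G^{-1})^{1/2}\ge1,\qquad Y'=B^{-1}YB^{-1}.
\]
The matrix $E$ is real symmetric, and $\|E\|\le K\delta\le\frac12$. With $f(t)=\frac12\log(1+t^2)$, the modulus of \eqref{gaussfactor} is at most $e^{-\alpha\Delta}$, where
\[
\Delta=\Tr\big[f(E+Y')-f(E)-f'(E)Y'\big].
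\]
The function $f$ is convex on $[-1,1]$ and increases with $|t|$. Hence for $|t'|\le\|E\|$ and all real $t$,
\[
f(t)-f(t')-f'(t')(t-t')\ge-\|E\|\,(|t|-1)_+.
\]
We sum this over the eigenvalues $t$ of $E+Y'$ and $t'$ of $E$, weighted by the squared overlaps of the eigenvectors, as in Klein's inequality. The result is
\[
\Delta\ge-\|E\|\Tr(|E+Y'|-1)_+.
\]
The sum of $E$ and of the terms of $Y'$ with $|y_x|\le\frac12$ has norm at most one. By Lidskii's theorem \cite[Ch.~III]{Bha}, the remaining terms move the eigenvalues, in $\ell^1$, by at most their trace norm. Therefore
\[
\Delta\ge-K\delta\sum_{x\in\Lambda',\,|y_x|>1/2}w_x|y_x|\ge-2K\delta\sum_{x\in\Lambda'}w_x\min(y_x^2,|y_x|).
\]
If $\delta$ is small, independently of $C$, this loss is absorbed by half of the decay of $k$. Integrating over the $y_x$ and summing over $\Lambda'$ gives
\[
|e^{\alpha\Phi(\lambda)}Z(\lambda,N,C)|\le K^{|\Lambda|}\qquad(|\lambda-\lambda_0|<\delta).
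\]
This bound does not depend on $N$. By Vitali's theorem, \eqref{clt} holds uniformly on $|\lambda-\lambda_0|\le\delta/2$. By Lemma \ref{gaplemma} the limit is holomorphic and has no zero there. This proves (a).

\subsection{Proof of the part concerning $\lambda_0\ge\lambda_c$}\label{sec:tree}

Consider the rooted tree of height $k$ in which each vertex other than a leaf has $L$ children. The leaves have height $0$. Attach to the vertices independent Gaussian vectors $\psi_y\in\R^N$. Their covariance is $1/N$, except at the leaves, where it is $1/(Na_0)$ with $a_0\ge1$. For $t>0$ set
\begin{equation}\label{tree}
\phi_y=t^{1/(2p)}(\psi_y+\varepsilon\psi_{y^-}),\qquad\varepsilon=(Lt)^{-1/2},
\end{equation}
where $y^-$ is the parent of $y$. At the root the second term is absent. The map $\psi\mapsto(\psi_{y^-})_y$ has norm at most $\sqrt L$. So the covariance $C_k$ of \eqref{tree} obeys
\begin{equation}\label{treenorm}
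\|C_k\|\le t^{1/p}(1+t^{-1/2})^2,\qquad\kappa(C_k)\le(1+\varepsilon^2)^q(1+\sqrt t)^2.
\end{equation}

To prove (b), let $\lambda_0>\lambda_c$, and take $a_0=1/T_p(-\lambda_0)$ and $t=L^{-1/2}$. Then $\kappa(C_k)\le1+o(1)$ as $L\to\infty$. By \eqref{scaling}, it suffices to rule out the following hypothesis for each disc $D$ around each $\lambda_0>\lambda_c$:
\begin{quote}
for every $k$ and every large $L$, there are infinitely many $N$ such that $Z(\cdot,N,C_k)$ has no zero in $D$.
\end{quote}
Assume it. Since $|Z|\le1$ on $D$, the functions $-\alpha^{-1}\log Z$ have nonnegative real part for those $N$. By \eqref{clt} and Vitali's theorem, the function $\Phi_k$ associated with $C_k$ extends holomorphically to $D$.

\medskip\noindent\emph{The limit on the real axis.} Let $\lambda>0$. By uniqueness, the maximizer of \eqref{Psi} depends only on the height. Write it as $t^{q/p}u_i$ at height $i$. Gaussian elimination, starting from the leaves, shows that on such configurations $\Psi$ equals $\sum_{i=0}^kL^{k-i}\chi_i-L^k\log a_0$, where
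\begin{gather*}
\chi_i=\log(A_i+tu_i)-\frac qp\,t\lambda^{-1/q}u_i^{p/q},\\
A_0=a_0,\qquad A_{i+1}=1+\frac{u_iA_i}{A_i+tu_i}.
\end{gather*}
Calling this function $\Psi_k$, we have $\Psi_k=L\Psi_{k-1}+\chi_k$.

At the maximum $u_i=\lambda\gamma_i^q$, where $\gamma_i=\mathbb E_G|\psi_y+\varepsilon\psi_{y^-}|^2$ for $y$ of height $i$. Conditioning on $\psi_{y^-}$ gives
\[
0\le\gamma_i-(A_i+tu_i)^{-1}\le\varepsilon^2.
\]
So the $u_i$ are bounded. By induction on $i$, as $L\to\infty$ we have $A_i\to a_i(\lambda)$, where the rational functions $a_i$ are defined by
\begin{equation}\label{iter}
a_0(\lambda)=a_0,\qquad a_{i+1}(\lambda)=1+\lambda a_i(\lambda)^{-q}.
\end{equation}
The difference $\Phi_k-L\Phi_{k-1}$ is at most the value of $\chi_k$ at the maximizer of $\Psi_k$. It is at least the value of $\chi_k$ at the maximizer of $\Psi_{k-1}$, completed by $u_k=0$. Therefore
\begin{equation}\label{diff}
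\lim_{L\to\infty}(\Phi_k-L\Phi_{k-1})(\lambda)=\log a_k(\lambda)\qquad(\lambda>0,\ k\ge1).
\end{equation}

\medskip\noindent\emph{The limit in the disc.} Fix $k$ and let $f_L=\Phi_k'-L\Phi_{k-1}'$. We have $\Phi_k'=\frac tp\sum_iL^{k-i}\gamma_i^p$. The $\gamma_i$ are the unique positive solution of the equations $\partial\Psi_k/\partial u_i=0$, which are rational in $\gamma$, $\lambda$, $L$ and $t$. By the Tarski-Seidenberg theorem \cite{BCR}, the graphs of the $f_L$ over $\lambda>0$ are fibres of one semialgebraic set. Hence there are nonzero polynomials $Q_L$, of degree bounded independently of $L$, with $Q_L(\lambda,f_L(\lambda))=0$. This identity extends to $D$.

Normalize the coefficients of $Q_L$ and pass to a subsequence along which $Q_L\to Q\ne0$. Let $\mathcal E$ be the finite set of zeros of the leading coefficient of $Q$ as a polynomial in its second variable. Take a circle in $D\setminus\mathcal E$, concentric with $D$ and as close as we like to $\partial D$. Let $S\subset D\setminus\mathcal E$ be its union with a short real segment that meets it.

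For every large $R$, the polynomial $Q$ has no zero on $S\times\{|f|=R\}$. The same then holds for $Q_L$ with $L$ large, so $|f_L|\ne R$ on $S$. By \eqref{diff} and the mean value theorem, $f_L$ is bounded independently of $L$ at some point of the segment. As $S$ is connected, $|f_L|<R$ on $S$. By the maximum principle the same holds inside the circle.

Vitali's theorem now shows that $\log a_k$ extends holomorphically to $D$. Thus no $a_k$ has a zero or a pole in $D$. By \eqref{iter}, each $a_k$ with $k\ge1$ also omits the value $1$. By Montel's theorem the $a_k$ form a normal family. Since $a_k(\lambda_0)=a_0$, the derivatives $a_k'(\lambda_0)$ are bounded. However,
\begin{equation}\label{blow}
a_0'(\lambda_0)=0,\qquad a_{k+1}'(\lambda_0)=a_0^{-q}-q(1-1/a_0)\,a_k'(\lambda_0),
\end{equation}
and $q(1-1/a_0)>1$. So these derivatives are unbounded. This contradiction proves (b).

\subsection{Proof of the part concerning fixed $N$}

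We use the same trees, with $N$ and $t$ fixed and $L\to\infty$. For $a\in\mathbb C$ and $\Re\lambda>0$ put
\[
z_n(a,\lambda)=\int_{\R^N}|\psi|^{2n}e^{-\alpha a|\psi|^2-\alpha t\lambda|\psi|^{2p}/p}\,d\psi,\qquad
f_t(a,\lambda)=1+\lambda a\,\frac{z_p(a,\lambda)}{z_0(a,\lambda)}.
\]
As $t\to0$, $f_t$ tends to $1+c_N\lambda a^{-q}$, locally uniformly for $\Re a>0$ and $\Re\lambda>0$. Let $\lambda_0>\lambda_c/c_N$. For all small $t$, the map $f_t(\cdot,\lambda_0)$ has a real fixed point $a_0>1$ at which $\partial_af_t<-1$ and $\partial_\lambda f_t>0$. We fix such a $t$ and use this $a_0$ in \eqref{tree}.

Suppose that there is a disc $D$ around $\lambda_0$ in which, for every $k$ and all large $L$, the function $Z(\cdot,N,C_k)$ has no zero. Integrating from the leaves gives the recursion
\begin{align*}
\Theta_0(\psi)&=e^{-\alpha a_0|\psi|^2},\\
I_k(h)&=\int_{\R^N}\Theta_k(\psi)\,e^{-\alpha t\lambda|\psi+h|^{2p}/p}\,d\psi,\\
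\Theta_{k+1}(\psi)&=e^{-\alpha|\psi|^2}\big(I_k(\varepsilon\psi)/I_k(0)\big)^L.
\end{align*}
The partition function is a positive constant times $\prod_{i\le k}I_i(0)^{L^{k-i}}$. So, inductively, $I_k(0)\ne0$ on $D$.

We claim that there are holomorphic functions $a_k$ on $D$, real on the real axis, such that $\Theta_k\to e^{-\alpha a_k|\psi|^2}$ locally uniformly in $(\lambda,\psi)$, with $|\Theta_k|\le e^{M|\psi|^2}$. Here $M$ denotes constants that depend on $k$ and on a compact subset of $D$, but not on $L$.

This is clear for $k=0$. Assume it for $k$. By dominated convergence, $I_k$ and its derivatives in $h$ converge locally uniformly. The limit of $I_k(0)$ is $z_0(a_k,\lambda)$, which is positive for real $\lambda$. By Hurwitz's theorem,
\begin{equation}\label{hur}
z_0(a_k(\lambda),\lambda)\ne0\qquad(\lambda\in D).
\end{equation}
Next, $I_k$ is rotation invariant, and a shift of $\psi$ gives $|I_k(h)|\le Me^{M|h|^2}$. Using Taylor's formula for $|h|\le1$, we deduce that $|I_k(h)/I_k(0)|\le e^{M|h|^2}$ for all $h\in\R^N$. The same shift, made in the limiting integral, shows that the coefficient of $|h|^2$ in $I_k(h)/I_k(0)$ tends to
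\[
-\alpha a_k(1-a_kz_1/z_0)=-\alpha t\lambda a_k\,z_p/z_0.
\]
Here we used the integration by parts identity $z_0=az_1+t\lambda z_p$. Since $L\varepsilon^2=1/t$, the claim follows for $k+1$, with $a_{k+1}=f_t(a_k,\lambda)$.

By scaling, $z_0(a,\lambda)=\lambda^{-\alpha/p}z_0(a\lambda^{-1/p},1)$. The entire function $z_0(\cdot,1)$ has order $p/q$, which is not an integer for $p\ge3$. It therefore has infinitely many zeros. By \eqref{hur} the functions $\lambda^{-1/p}a_k(\lambda)$ omit all of them, so they form a normal family. But $a_k(\lambda_0)=a_0$ and $a_{k+1}'=\partial_\lambda f_t+(\partial_af_t)\,a_k'$ at $\lambda_0$. This gives the same contradiction as \eqref{blow}.

Thus $\lambda_0$ is a limit of zeros for trees with this $t$ and arbitrarily large $L$. By \eqref{scaling} and \eqref{treenorm}, every number larger than $(1+\sqrt t)^2\lambda_0$ is a limit of zeros with $\kappa(C)\le1$. Every number larger than $t(1+t^{-1/2})^{2p}\lambda_0$ is a limit of zeros with $\|C\|\le1$. In the first statement we let $t\to0$ and then $\lambda_0\downarrow\lambda_c/c_N$. This proves (c). \qed

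\subsection{Conclusion}

The Fuss-Catalan equation enters at both ends of the analyticity domain. At weak coupling its solution locates the saddle point of one site, and positivity passes from one site to any volume and any covariance of bounded norm. At stronger coupling a suitable covariance iterates the equation, and the instability of this iteration creates zeros.

Three questions are not settled here. First, $N_0$ depends on $C$ in Theorem \ref{th2}(a), and we have not shown that $\lambda_c/c_N$ is the exact threshold at fixed $N$. Second, we do not know whether the assumption $\|C\|\le1$ of Theorem \ref{th1} can be weakened to $\kappa(C)\le1$. Third, fields with values in large square matrices are not covered; our method would require a matrix version of Lemma \ref{onesite}.

\section{Appendix: the Borel-Le Roy criterion}

We use the following form of the Nevanlinna-Sokal theorem \cite{Sok,CGM}.

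\begin{theorem}
Let $q\ge1$ be an integer and $R>0$. Let $f$ be analytic in the cardioid
\[
|\arg\lambda|<q\pi/2,\qquad0<|\lambda|<R\cos^q(\arg\lambda/q).
\]
Suppose that throughout this domain, for all $n\ge0$,
\[
\Big|f(\lambda)-\sum_{m\le n}f_m\lambda^m\Big|\le\sigma^{n+1}(qn)!\,|\lambda|^{n+1}.
\]
Then $B(t)=\sum_nf_nt^n/(qn)!$ converges near $0$ and continues analytically along the positive axis. For $0<\lambda<R$,
\[
f(\lambda)=\int_0^\infty e^{-s}B(\lambda s^q)\,ds.
\]
\end{theorem}

For Theorem \ref{th1} one can take $R=\eta$, because $(p+1)\pi/2-\epsilon>q\pi/2$.

\end{document}
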